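# Sharp bounds on the intermediate ranks of tensor inverse iteration for the isomerization reaction chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor-structured inverse iteration can pass through iterates whose ranks are much larger than those of its limit. This was observed for a 50-dimensional isomerization chain and left as an open problem [Liao, 2019]. We determine the size of the effect for that chain as the volume $V$ tends to infinity. The initial guess is uniform on the box $[V/2,3V/2)^N$, the shift is fixed, and ranks are measured at any fixed relative $\ell^1$ error in $(0,1)$. For the chemical master equation, the initial guess and the limit both have rank one. For a fixed number $N$ of species, the peak tensor train rank is nevertheless $V^{\Theta_N+o(1)}$, with an explicit exponent satisfying $\Theta_{50}\approx8.73$. If $N/\log V\to\infty$ and $N=V^{o(1)}$, the peak rank is
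$$\exp\Big[\Big(\frac1{2\pi^2}+o(1)\Big)(\log V)^2\Big].$$
The lower bounds hold in every ordering of the species. They also hold for the Dirichlet Fokker–Planck problem, and for inexact iterations with $\ell^1$ residual tolerance $o(1/\log V)$. For the master equation with fixed $N$ and shift greater than $(N+1)/2$, we prove the same lower bound on the peak in the Frobenius norm.

## 1. Introduction

### 1.1. Stochastic model

We consider $N$ species in a reactor of volume $V$, linked by the reactions
$$\emptyset\rightleftharpoons X_1\rightleftharpoons X_2\rightleftharpoons\cdots\rightleftharpoons X_N\rightleftharpoons\emptyset \tag{1.1}$$
with unit rate constants. Put $x_0=x_{N+1}=V$. For $0\le j\le N$ let $\nu_j=\mathbf e_{j+1}-\mathbf e_j$, where $\mathbf e_0=\mathbf e_{N+1}=0$. The state $x$ jumps by $\nu_j$ at rate $x_j$ and by $-\nu_j$ at rate $x_{j+1}$. Its drift and covariance rate are
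$$-L(x-V\mathbf 1)\quad\text{and}\quad\sum_{j=0}^N(x_j+x_{j+1})\nu_j\nu_j^T,\qquad L=\sum_{j=0}^N\nu_j\nu_j^T=\operatorname{tridiag}(-1,2,-1). \tag{1.2}$$
The eigenvalues of $L$ are $\lambda_j=\lambda(j\pi/(N+1))\in(0,4)$, where $\lambda(\omega)=2-2\cos\omega$. The matrix $e^{-tL}$ has nonnegative entries and row sums at most one.

We write $\mathcal A$ for either of two forward operators.

- The chemical master equation (CME) operator acts on $\ell^1(\mathbb N^N)$. Its stationary distribution is a product of Poisson laws of mean $V$.
- The chemical Fokker–Planck equation (CFPE) operator has the coefficients (1.2). It acts on $L^1(\Omega)$, where $\Omega=(V/2,3V/2)^N$, with homogeneous Dirichlet conditions.

Let $V$ be an even integer. Let $p_0$ be the uniform distribution on $\{V/2,\dots,3V/2-1\}^N$ for the CME, and on $\Omega$ for the CFPE. Up to normalisation, inverse iteration with shift $\sigma>0$ reads
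$$(\sigma-\mathcal A)p_k=\sigma p_{k-1}.$$
Equivalently,
$$p_k=\mathbb E\,P(T_k),\qquad P(t)=e^{t\mathcal A}p_0, \tag{1.3}$$
where $T_k$ has the Gamma distribution with mean $k/\sigma$ and variance $k/\sigma^2$.

Throughout, $\sigma>0$ and $\varepsilon\in(0,1)$ are fixed, and
$$\Lambda=\log V,\qquad 2\le N\le V^{1/5},\qquad V\to\infty .$$
All estimates are for sufficiently large $V$. Positive constants $c,C$ may depend on $\sigma$ and $\varepsilon$, and $|\cdot|$ is the Euclidean norm of a vector.

### 1.2. Tensor formalism

For $S\subset[N]=\{1,\dots,N\}$, let $\operatorname{rank}_Sq$ be the least number of terms in a representation $q(x)=\sum_l u_l(x_S)v_l(x_{S^c})$ with integrable factors of arbitrary sign. The tensor train (TT) ranks of $q$ are the numbers $\operatorname{rank}_{[d]}q$ [2]. Define
$$r_S(p)=\min_q\operatorname{rank}_Sq,\qquad R(p)=\min_q\max_d\operatorname{rank}_{[d]}q,$$
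where both minima are over $\|p-q\|_1\le\varepsilon\|p\|_1$.

We call $S$ *balanced* if $N/3\le|S|\le2N/3$. A lower bound on $r_S$ for all balanced $S$ applies to the TT format in any ordering and to any binary dimension tree. It also applies to the quantized TT format when the digits of each species are kept adjacent.

Liao [1] analysed the errors of a quantized TT solver for the CFPE. He applied it to (1.1) with $N=50$, $V=500$, $\sigma=40$ and the box $[246,754]^{50}$. His rank estimates for solutions concern the stationary state and assume that it is close to a short sum of separable Gaussians. In the experiment, the ranks rose sharply during the early iterations, and Section 7.2 of [1] identifies this growth as an open problem.

Earlier theory mainly gives upper bounds. Kazeev and Schwab [3] treated stationary distributions of product form. Hegland and Garcke [4] gave bounds and experiments indicating slow rank growth in time for many master equations. Rohrbach et al. [5] bounded the TT ranks of Gaussian densities in terms of the precision matrix. Gelß et al. [6] obtained bounds for nearest-neighbour equations and evolutions that do not depend on the number of sites. The bounds in [5, 6] deteriorate with the conditioning of the problem, and those in [6] also with the mode size. Both quantities diverge with $V$ here. We know of no earlier lower bound, or sharp upper bound, for the iterates (1.3).

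### 1.3. Rank identification

The ranks are governed by principal minors of the $N\times N$ matrix
$$\Sigma(t)=I+Ve^{-2tL}.$$
For disjoint nonempty $A,B\subset[N]$, put
$$\mathcal I(A,B;t)=\frac12\log\frac{\det\Sigma_A(t)\,\det\Sigma_B(t)}{\det\Sigma_{A\cup B}(t)},\qquad \mathcal I_d(t)=\mathcal I([d],[N]\setminus[d];t). \tag{1.4}$$
This is the mutual information between two blocks of a Gaussian vector with covariance $\Sigma(t)$.

**Rank bounds.** Theorem 2.4 bounds the logarithm of the rank from below by (1.4), up to an explicit error, for both equations. Theorem 3.3 gives a corresponding upper bound for the CME, at all bonds of a single tensor train.

**Chains of fixed length.** Theorem 4.1 gives the exact rank exponent of the CME iterates at every cut when $k$ is proportional to $\Lambda$. The peak exponent is $\Theta_N$, and $\Theta_N/N$ tends to about $0.176$. Theorem 4.2 gives the lower bound on the peak in the Frobenius norm when $\sigma>(N+1)/2$.

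**Long chains.** Theorem 5.5 shows that the peak rank is superpolynomial in $V$ when $N/\Lambda\to\infty$. For the CME with $N=V^{o(1)}$, it identifies the constant $1/(2\pi^2)$.

**Algorithm.** Section 6 extends the $\ell^1$ lower bounds to inexact iterations with tolerance $o(1/\Lambda)$. It also shows that a product Poisson initial guess keeps all CME ranks polynomial.

Several of our tools are classical. The labels of Section 2 are an approximate form of the common information of Gács and Körner [7]. Information measures were related to the ranks of nonnegative tensor trains in [8]; our lower bounds allow cancellation. Section 3 combines the Poisson representation [9, 10] with predictor states from stochastic realization theory [11]. The link between Szegő's theorem and the information shared by the past and future of a Gaussian process can be found in [12].

## 2. Rank lower bound

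The idea is that, after a time of order $\Lambda$, the two sides of a cut can each compute the same finely resolved random label.

### 2.1. Shared labels

A probability distribution $p$ has *$(Q,\delta)$-labels across $S$* if there are a random vector $X$ of law $p$, an event $\mathcal E$, and maps $f,g$ into a countable set such that
$$\mathbb P(\mathcal E)\ge1-\delta,\qquad f(X_S)=g(X_{S^c})\ \text{ on }\mathcal E,\qquad \max_a\mathbb P(\mathcal E,\ f(X_S)=a)\le1/Q .$$

**Lemma 2.1.** *Suppose that $p$ has such labels and that $\operatorname{rank}_Sq=r$. Then*
$$\|p-q\|_1\ge1-2\delta-r/Q. \tag{2.1}$$
*If $p$ is a distribution on $\mathbb N^N$ and $\chi=\|p\|_\infty/\|p\|_2^2$, then also*
$$\|p-q\|_2\ge\Big(1-2\sqrt{\delta\chi}-\sqrt{r\chi/Q}\Big)\|p\|_2. \tag{2.2}$$

*Proof.* Let $p'=\mathbb P(\mathcal E,\ X\in\cdot)$, so that $0\le p'\le p$ and $\|p-p'\|_1\le\delta$.

Integrate $p'$ and $q$ over the sets $\{f=a\}\times\{g=b\}$ to obtain matrices $\bar p$ and $\bar q$. The matrix $\bar p$ is diagonal, with trace at least $1-\delta$ and entries at most $1/Q$. The matrix $\bar q$ has rank at most $r$. Let $\Pi$ be the orthogonal projection whose kernel is the range of $\bar q$. Its entries have modulus at most one, so
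$$1-\delta-r/Q\le\operatorname{tr}(\Pi\bar p)=\operatorname{tr}\big(\Pi(\bar p-\bar q)\big)\le\|p-q\|_1+\delta .$$

For (2.2), note that $\|p-p'\|_2^2\le\delta\|p\|_\infty$. The unfolding of $p'$ is block diagonal, and each block has squared Frobenius norm at most $\|p\|_\infty/Q$. Its squared singular values obey the same bound. The Eckart–Young theorem gives $\|p'-q\|_2\ge\|p'\|_2-(r\|p\|_\infty/Q)^{1/2}$, and the triangle inequality finishes the proof. ∎

### 2.2. Signal and noise

Let $\xi$ be uniform on $[-\frac12,\frac12]^N$. For the CME, let $X(t)$ be the jump process started at $\lfloor V(\mathbf1+\xi)\rfloor$.

For the CFPE, let $X(t)$ be the diffusion on $\mathbb R^N$ started at $V(\mathbf1+\xi)$ with coefficients (1.2), where each $x_j$ in the covariance rate is clipped to $[V/2,3V/2]$. Then $P(t)$ is the density of this process killed on leaving $\Omega$.

**Lemma 2.2.** *In both cases,*
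$$\frac{X(t)-V\mathbf1}{\sqrt V}=\sqrt V e^{-tL}\xi+M(t),\qquad \mathbb E\,(a\cdot M(t))^2\le3|a|^2\quad\text{for all }a\in\mathbb R^N .$$
*The diffusion leaves $\Omega$ before time $2\Lambda^2$ with probability $o(1)$.*

*Proof.* Since the drift is affine,
$$X(t)-V\mathbf1=e^{-tL}(X(0)-V\mathbf1)+\int_0^te^{-(t-s)L}\,dW(s)$$
for a square-integrable martingale $W$. In particular, $\mathbb EX_j(t)\le3V/2$. In both cases the expected covariance rate of $W$ is therefore at most $3VL$. The variance of the integral in direction $a$ is at most
$$3V\int_0^\infty a^TLe^{-2sL}a\,ds=\tfrac32V|a|^2.$$
The rounding error in $X(0)$ is orthogonal to the martingale term and has squared length at most $N\le V$. This proves the moment bound.

With probability at least $1-2NV^{-1/4}$ we have $\|\xi\|_\infty\le\frac12-V^{-1/4}$. The drift trajectory then stays at distance at least $V^{3/4}$ from $\partial\Omega$. Integration by parts bounds the sup norm of the stochastic integral, up to time $t$, by $(1+4t)\sup_{s\le t}\|W(s)\|_\infty$. By Doob's inequality, this reaches $V^{3/4}$ with probability at most $6Nt(1+4t)^2V^{-1/2}$. For $t=2\Lambda^2$, both exceptional probabilities tend to zero. ∎

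### 2.3. Labels from canonical correlations

**Lemma 2.3.** *Let $T\ge0$ be independent of the process $X$, with $|T-t|\le\Delta$. Let $A\subset S$ and $B\subset S^c$ be nonempty, and let $0<\delta<1$. Then the law of $X(T)$ has $(Q,\delta)$-labels across $S$, where*
$$\log Q\ge\mathcal I(A,B;t)-|A|\Big(8\Delta+\log\frac{12|A|}{\delta}\Big).$$

*Proof.* Write $\Sigma=\Sigma(t)$. The singular value decomposition of $\Sigma_A^{-1/2}\Sigma_{A,B}\Sigma_B^{-1/2}$ gives vectors $a_j$ supported in $A$, vectors $b_j$ supported in $B$, and numbers $1>\rho_1\ge\rho_2\ge\dots\ge0$ such that
$$a_i^T\Sigma a_j=b_i^T\Sigma b_j=\delta_{ij},\qquad a_i^T\Sigma b_j=\rho_j\delta_{ij},\qquad \mathcal I(A,B;t)=-\tfrac12\sum_j\log(1-\rho_j^2).$$
For $a=\sum c_ja_j$ and $b=\sum c_jb_j$, the disjointness of the supports gives
$$|a|^2+|b|^2+V|e^{-tL}(a-b)|^2=(a-b)^T\Sigma(a-b)=2\sum_jc_j^2(1-\rho_j). \tag{2.3}$$
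Let $m$ be the number of indices with $\rho_j\ge3/4$. Every other index contributes less than one to $\mathcal I$. If $m=0$, constant labels suffice, so assume $m\ge1$.

*Agreement.* Put $Z=\sqrt Ve^{-TL}\xi$ and $Y=Z+M(T)=(X(T)-V\mathbf1)/\sqrt V$. By Lemma 2.2, (2.3) and $\|L\|\le4$,
$$\mathbb E|a_j\cdot Y-a_j\cdot Z|+\mathbb E|b_j\cdot Y-a_j\cdot Z|\le6e^{4\Delta}\sqrt{1-\rho_j}.$$
Partition $\mathbb R^m$ by a rectangular grid with sides $h_j=6m\delta^{-1}e^{4\Delta}\sqrt{1-\rho_j}$. A uniformly shifted grid of mesh $h$ separates two reals $y,y'$ with probability at most $|y-y'|/h$. Hence, for some fixed shift, the vectors
$$(a_j\cdot Y)_{j\le m},\qquad(b_j\cdot Y)_{j\le m},\qquad(a_j\cdot Z)_{j\le m}$$
lie in one cell with probability at least $1-\delta$. Let $\mathcal E$ be this event, and let $f$ and $g$ be the cells of the first two vectors.

*Spread.* The third vector equals $G^T\xi$, where $G=\sqrt Ve^{-TL}[a_1,\dots,a_m]$. For $c\in\mathbb R^m$ and $a=\sum_{j\le m}c_ja_j$, equation (2.3) gives $|a|^2\le|c|^2/2$. Thus
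$$|Gc|^2\ge e^{-8\Delta}V|e^{-tL}a|^2=e^{-8\Delta}(|c|^2-|a|^2)\ge\tfrac12e^{-8\Delta}|c|^2 .$$
Central sections of the unit cube of codimension $m$ have volume at most $2^{m/2}$, by Ball's theorem [13]. By Brunn's theorem the same holds for all parallel sections. Given $T$, the density of $G^T\xi$ is therefore at most
$$2^{m/2}\det(G^TG)^{-1/2}\le(2e^{4\Delta})^m.$$
We may take
$$\frac1Q=\Big(\frac{12me^{8\Delta}}\delta\Big)^m\prod_{j\le m}\sqrt{1-\rho_j}.$$
The claim follows from $1-\rho_j\le1-\rho_j^2$. ∎

**Theorem 2.4.** *For either equation, let $0<t=k/\sigma\le\Lambda^2$. Then, for all nonempty $A\subset S$ and $B\subset S^c$,*
$$\log r_S(p_k)\ge\mathcal I(A,B;t)-C|A|\big(1+\sqrt t+\log|A|\big).$$

*Proof.* Take $\delta=(1-\varepsilon)/8$ and $\Delta=(t/(\sigma\delta))^{1/2}$. Let $T$ be $T_k$ conditioned on $|T_k-t|\le\Delta$. By Chebyshev's inequality, (1.3) and Lemma 2.2, the law of $X(T)$ is within $3\delta$ of $p_k$ in $\ell^1$.

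If $\|p_k-q\|_1\le\varepsilon$, then (2.1) gives
$$\operatorname{rank}_Sq\ge(1-\varepsilon-5\delta)Q=3\delta Q.$$
Now apply Lemma 2.3. ∎

## 3. Rank upper bound

This section concerns the CME. We approximate its solution by a mixture of product Poisson laws, and generate their means by recursions with finitely many states.

### 3.1. Poisson representation

For $y\in\mathbb R^N$, let $K(y)$ be the product Poisson law with means $V+\sqrt Vy_i$, each clipped to $[V/2,3V/2]$. Put
$$\tilde P(t)=\mathbb E\,K(\sqrt Ve^{-tL}\xi),\qquad t_\infty=(N+1)^2\Lambda.$$
Under a monomolecular CME, a product Poisson law remains a product Poisson law, and its mean follows the drift equation [10]. No clipping occurs in $\tilde P$, so $\tilde P(t)$ solves the CME.

**Lemma 3.1.**

1. $\|K(y)-K(y')\|_1\le2|y-y'|$.
2. $\|P(t)-\tilde P(t)\|_1\le CNV^{-1/2}$, *and* $P(t)\le3^N\tilde P(t)$ *pointwise.*
3. $\|\tilde P(t+h)-\tilde P(t)\|_1\le4Nh$ *for $h\ge0$, and* $\|\tilde P(t)-K(0)\|_1\le V^{-3}$ *for $t\ge t_\infty$.*

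*Proof.* Product Poisson laws with means $m,m'$ have Hellinger affinity $\exp(-\frac12|\sqrt m-\sqrt{m'}|^2)$. Their $\ell^1$ distance is therefore at most $2|\sqrt m-\sqrt{m'}|$, which gives 1.

It suffices to prove 2 for $t=0$ and one coordinate. The mass of $\tilde P(0)$ at $n$ is $V^{-1}$ times the probability that a Gamma variable of shape $n+1$ and rate one lies in $[V/2,3V/2]$. On the support of $p_0$, this probability lies between $1/3$ and $1$, by the central limit theorem. By Chebyshev's inequality, the mass outside that support is at most
$$\frac2V\int_0^{V/2}\min\Big(1,\frac{3V}{2s^2}\Big)ds\le CV^{-1/2}.$$

For 3, the matrix $e^{-hL}$ maps the cube into itself and has determinant $e^{-2Nh}$. The laws of $\xi$ and $e^{-hL}\xi$ are thus at distance $2(1-e^{-2Nh})$. The last assertion follows from 1 and $\lambda_1\ge4/(N+1)^2$. ∎

### 3.2. Tensor train construction

The *off-diagonal blocks* of a matrix $G$ are $G_{>d,\le d}$ and $G_{\le d,>d}$, for $1\le d<N$. Let $g$ be a standard Gaussian vector independent of $\xi$.

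**Lemma 3.2.** *Let $\tilde\Sigma$ be positive definite and let $\|\tilde\Sigma^{-1/2}G\|\le2$. Suppose that all off-diagonal blocks of $G$ and $\tilde\Sigma$ have rank at most $D$. For $0<\eta\le\frac12$, the distribution $\mathbb EK(G\xi+\eta\tilde\Sigma^{1/2}g)$ is within $4\eta$ in $\ell^1$ of a nonnegative tensor $q$ with*
$$\operatorname{rank}_{[d]}q\le(N/\eta)^{CD}e^{\tilde{\mathcal I}_d}\qquad\text{for all }d.$$
*Here $\tilde{\mathcal I}_d$ is defined by (1.4) with $\tilde\Sigma$ in place of $\Sigma$.*

*Proof.* Write $\tilde\Sigma=\Gamma\Gamma^T$ with $\Gamma$ lower triangular, and put $U=\eta^{-1}\Gamma^{-1}G$. The argument of $K$ has the law of $\eta\Gamma(U\xi+g)$.

Since $\tilde\Sigma_{>d,\le d}=\Gamma_{>d,\le d}\Gamma_{\le d,\le d}^T$, the off-diagonal blocks of $\Gamma$ and $\Gamma^{-1}$ have rank at most $D$. Those of $U$ have rank at most $2D$, and $\|U\|\le2/\eta$. The matrices $H_d=\Gamma_{>d,>d}^{-1}\Gamma_{>d,\le d}$ have rank at most $D$ and satisfy
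$$\det(I+H_dH_d^T)=\frac{\det\tilde\Sigma_{>d,>d}}{(\det\Gamma_{>d,>d})^2}=e^{2\tilde{\mathcal I}_d}. \tag{3.1}$$

*Rounded recursions.* At bond $i$ we keep three vectors,
$$v_i^+\in\operatorname{range}U_{>i,\le i},\qquad v_i^-\in\operatorname{range}U_{\le i,>i},\qquad z_i\in\operatorname{range}H_i.$$
Their coordinates retain the original species indices. In each subspace fix a cubic lattice of mesh $\eta/N^2$. In the third, align it with the left singular vectors of $H_i$. Rounding to these lattices, denoted by $[\,\cdot\,]$, moves a vector by at most $\eta/N$.

Starting from $v_0^+=v_N^-=z_0=0$, define
$$
\begin{aligned}
v_i^+&=\big[(v_{i-1}^+)_{>i}+U_{>i,i}\xi_i\big], &
v_{i-1}^-&=\big[(v_i^-)_{<i}+U_{<i,i}\xi_i\big],\\
u_i&=(v_{i-1}^+)_i+U_{ii}\xi_i+(v_i^-)_i+g_i, &
w_i&=(z_{i-1})_i+u_i,\\
z_i&=\big[(z_{i-1})_{>i}+\Gamma_{>i,>i}^{-1}\Gamma_{>i,i}w_i\big], &
\hat Y_i&=\eta\Gamma_{ii}w_i.
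\end{aligned} \tag{3.2}
$$
The vectors being rounded lie in the required subspaces. This is immediate for $v^\pm$. If $z_{i-1}=H_{i-1}y$, block multiplication shows that the unrounded value of $z_i$ is $H_i(y,u_i)$.

*Accuracy.* Without rounding, the first two recursions would compute the strictly triangular parts of $U\xi$. Hence $u-U\xi-g$ is the sum of their rounding errors, padded with zeros. It depends only on $\xi$ and has length at most $2\eta$.

Let $e^{(i)}$ be the rounding error in $z_i$, which is supported on the indices greater than $i$. Put $e=\sum_ie^{(i)}$. Induction gives
$$z_i=H_i(u+e)_{\le i}+\sum_{j\le i}e^{(j)}_{>i},\qquad \hat Y=\eta\Gamma(u+e). \tag{3.3}$$
Thus $\hat Y=\eta\Gamma(U\xi+g+b)$, where $|b|\le3\eta$ and $b_i$ depends only on $\xi,g_1,\dots,g_{i-1}$.

Given $\xi$, the chain rule shows that the relative entropy of the law of $g+b$ with respect to that of $g$ is $\frac12\mathbb E(|b|^2\mid\xi)$. By Pinsker's inequality, $\mathbb EK(\hat Y)$ is within $3\eta$ of the target. Set
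$$q=\mathbb E\Big[K(\hat Y)\prod_i\mathbb 1\{g_i^2\le N/\eta\}\Big].$$
The indicators remove mass at most $\eta$.

*Ranks.* When all indicators equal one, $|v_i^\pm|$ and $|u+e|$ are at most $CN/\eta$. So each of $v_i^\pm$ takes at most $(N/\eta)^{CD}$ values.

By (3.3), the coordinate of $z_i$ along a left singular vector of $H_i$ with singular value $s$ has modulus at most $CsN/\eta+\eta$. By (3.1), $z_i$ takes at most $(N/\eta)^{CD}e^{\tilde{\mathcal I}_i}$ values.

For given $(\xi,g)$, the system (3.2) has exactly one solution. Insert into the formula for $q$ a sum over the possible triples $(v_i^+,v_i^-,z_i)$ at all bonds, together with the indicators that (3.2) holds at each site. The factor at site $i$ involves only the two adjacent triples, the pair $(\xi_i,g_i)$, and the $i$-th copy number. The pairs are independent, so the expectation factorizes over the sites. This is a tensor train whose bond indices are the triples. ∎

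**Theorem 3.3.** *For the CME, let $J\subset[0,\infty)$ be an interval with $\mathbb P(T_k\notin J)\le\varepsilon/4$. There is a tensor $q\ge0$ with $\|p_k-q\|_1\le\varepsilon$ and*
$$\log\operatorname{rank}_{[d]}q\le\sup_{t\in J}\mathcal I_d(t)+C\min(N,\Lambda)\log(N\Lambda)\qquad\text{for all }d.$$
*The corresponding statement holds in any other ordering of the species, with $N$ in place of $\min(N,\Lambda)$.*

*Proof.* Let $n=\lceil5\Lambda\rceil$ and $\zeta(x)=(\sum_{j=0}^nx^j/j!)^{-1}$. Cody, Meinardus and Varga [14] proved that $0\le\zeta(x)-e^{-x}\le2^{-n}$ for $x\ge0$. Hence
$$0\le\zeta(x)-e^{-x}\le V^{-3}\qquad(x\ge0). \tag{3.4}$$

Fix $t$, and let $\eta=c/N$ with $c$ small. In the definition of $\tilde P(t)$, add an independent $\mathcal N(0,\eta^2I)$ vector to $\xi$. This costs at most $2N\eta$ in $\ell^1$. Add another such vector to the argument of $K$, at cost at most $2\sqrt N\eta$. The argument now has the law of $\sqrt Ve^{-tL}\xi+\eta\Sigma(t)^{1/2}g$.

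Next replace $\sqrt Ve^{-tL}$ and $\Sigma(t)$ by
$$G=\sqrt V\zeta(tL),\qquad\tilde\Sigma=I+V\zeta(2tL).$$
By (3.4), $\|G-\sqrt Ve^{-tL}\|\le V^{-5/2}$ and $0\preceq\tilde\Sigma-\Sigma\preceq V^{-2}I$. The replacement therefore changes the distribution and all $\mathcal I_d$ by $o(1)$, uniformly in $t$. Also $\|\tilde\Sigma^{-1/2}G\|\le2$.

Inversion of a positive definite matrix preserves the ranks of its off-diagonal blocks. The inverses of $\zeta(tL)$ and $\zeta(2tL)$ have half-bandwidth at most $n$. So Lemma 3.2 applies with $D=\min(N,n)$. In any other ordering it applies with $D=N$.

Finally, condition $T_k$ on $J$, at cost at most $\varepsilon/2$. Divide $[0,\infty)$ into $[t_\infty,\infty)$ and at most $CN^3\Lambda$ intervals of length at most $\eta$. In each piece that meets $J$, replace $T_k$ by one point of $J$ in that piece. By Lemma 3.1, this costs at most $4N\eta+o(1)$. Take the corresponding mixture of the tensor trains. Ranks add, and the total error is at most $\varepsilon$ if $c$ is small enough. ∎

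## 4. Chains of fixed length

In this section $N$ is fixed, and constants may depend on it.

### 4.1. Rank exponents

For $1\le d\le N/2$, define
$$\theta_d(\tau)=\frac12\sum_{j=1}^d\Big[(1-2\tau\lambda_j)_+-(1-2\tau\lambda_{N+1-j})_+\Big],\qquad\Theta_N=\max_{\tau\ge0}\theta_{\lfloor N/2\rfloor}(\tau).$$
The summands are nonnegative, so $\theta_d$ is nondecreasing in $d$.

**Theorem 4.1.** *Fix $N$ and $\tau>0$, and let $k/\sigma=(\tau+o(1))\Lambda$. If $d=\min(|S|,N-|S|)\ge1$, then for either equation*
$$r_S(p_k)\ge V^{\theta_d(\tau)-o(1)}.$$
*For the CME,*
$$r_S(p_k)=V^{\theta_d(\tau)+o(1)}\qquad\text{and}\qquad\sup_{j\ge0}R(p_j)=V^{\Theta_N+o(1)}.$$

*Proof.* The eigenvalues $\mu_j=1+Ve^{-2t\lambda_j}$ of $\Sigma(t)$ are nonincreasing in $j$. The orthogonal matrix $O$ of eigenvectors has entries proportional to $\sin(ij\pi/(N+1))$. By the Cauchy–Binet formula,
$$\det\Sigma_S=\sum_{|J|=|S|}(\det O_{S,J})^2\prod_{j\in J}\mu_j,$$
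and the weights $(\det O_{S,J})^2$ sum to one.

A nonzero sine polynomial of degree at most $m$ has at most $m-1$ zeros in $(0,\pi)$. Hence the weight of $J=\{1,\dots,|S|\}$ is positive. It follows that, uniformly in $t\ge0$,
$$\log\det\Sigma_S(t)=\sum_{j\le|S|}(\Lambda-2t\lambda_j)_++O(1),\qquad \mathcal I(S,S^c;t)=\Lambda\theta_d(t/\Lambda)+O(1).$$

The lower bounds follow from Theorem 2.4. The upper bound on $r_S$ follows from Theorem 3.3, with $S$ ordered first and an interval of length $O(\sqrt\Lambda)$ about $k/\sigma$. For the supremum, use the interval $[0,\infty)$. ∎

### 4.2. Frobenius norm

Practical TT rounding uses the Frobenius norm. This norm gives extra weight to late times in (1.3), so the iteration count must be adjusted.

**Theorem 4.2.** *For the CME, fix $N$ and $\sigma>(N+1)/2$. There is $k=O(\Lambda)$ such that every $q$ with $\|p_k-q\|_2\le\varepsilon\|p_k\|_2$ satisfies*
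$$\operatorname{rank}_Sq\ge V^{\Theta_N-o(1)}\qquad\text{whenever }|S|=\lfloor N/2\rfloor.$$

*Proof.* Put $v(\tau)=\frac N2+\frac12\sum_j(1-2\tau\lambda_j)_+$. This function is convex, nonincreasing and $2N$-Lipschitz.

*Norm estimates.* We claim that
$$\|P(\tau\Lambda)\|_\infty\le CV^{-v(\tau)},\qquad\|\mathbb EP(T)\|_2^2\ge cV^{-v(\tau)}\quad\text{for any random }T\ge\tau\Lambda. \tag{4.1}$$
Let $m\in[V/2,3V/2]$, and let $n'$ be the point of this interval nearest to the integer $n$. By unimodality and Stirling's inequality,
$$e^{-m}\frac{m^n}{n!}\le e^{-m}\frac{m^{n'}}{n'!}\le CV^{-1/2}e^{-(m-n')^2/(3V)}.$$
The density of $\xi$ is at most $Ce^{-|\xi|^2/3}$. By Lemma 3.1, each entry of $P(t)$ is therefore bounded, for some $y$, by
$$CV^{-N/2}\int_{\mathbb R^N}e^{-(|\sqrt Ve^{-tL}\xi-y|^2+|\xi|^2)/3}d\xi\le CV^{-N/2}\det\Sigma(t)^{-1/2}.$$
This proves the first claim.

For the second, apply Lemma 2.2 and Chebyshev's inequality along the eigenvectors of $L$. Half of the mass lies in a rotated box with sides $CV^{[1+(1-2\tau\lambda_j)_+]/2}$. This box contains at most $CV^{v(\tau)}$ lattice points, and the Cauchy–Schwarz inequality gives the claim.

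*Choice of $k$.* Let $d=\lfloor N/2\rfloor$, and let $\tau_*>0$ maximize $\theta_d$. The right derivative of $\theta_d$ at $\tau_*$ is nonpositive. Moreover $\lambda_j\le4j/(N+1)$ for $j\le d$, and the middle eigenvalue is $2$ when $N$ is odd. Hence
$$s:=\sum_{j:\,2\tau_*\lambda_j<1}\lambda_j\le2\sum_{j\le d}\lambda_j+2(N-2d)\le N+1.$$
So $\kappa=\tau_*(\sigma-s/2)$ is positive. Choose the integer $k$ with $k-1=\kappa\Lambda+\beta$ and $0\le\beta<1$. By (1.3), $p_k$ is a multiple of
$$\int_0^\infty\tau^\beta V^{\kappa\log\tau-\sigma\tau}P(\tau\Lambda)\,d\tau .$$
The function $\gamma(\tau)=\kappa\log\tau-\sigma\tau-v(\tau)/2$ is strictly concave, and its right derivative vanishes at $\tau_*$. So $\tau_*$ is its unique maximizer.

*Localization.* Fix $0<\alpha<\tau_*$. By (4.1) and $\|P\|_2^2\le\|P\|_\infty$, the part of the integral with $|\tau-\tau_*|>\alpha$ has $\ell^2$ norm at most $V^{\gamma(\tau_*)-c_\alpha}$, for some $c_\alpha>0$. The remaining part dominates the integral over $[\tau_*,\tau_*+1/\Lambda]$ entrywise. Its norm is thus at least $c\Lambda^{-1}V^{\gamma(\tau_*)}$.

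Up to relative $\ell^2$ error $o(1)$, the iterate $p_k$ is therefore a multiple of a mixture $p=\mathbb EP(T)$ with $|T-\tau_*\Lambda|\le\alpha\Lambda$. By (4.1), this mixture has $\chi\le CV^{4N\alpha}$.

Apply Lemma 2.3 with $\Delta=\alpha\Lambda$ and $\delta=V^{-5N\alpha}$. Since $\delta\chi\to0$, inequality (2.2) gives
$$\operatorname{rank}_Sq\ge cQ/\chi\ge cV^{\Theta_N-C\alpha},$$
with $C$ independent of $\alpha$. Let $\alpha\downarrow0$. ∎

## 5. Long chains

For long chains we estimate (1.4) by Toeplitz determinants with symbol $e^{\varphi_t}$, where
$$\varphi_t(\omega)=\log\big(1+Ve^{-2t\lambda(\omega)}\big).$$
This symbol varies with $V$, so we need inequalities for finite determinants.

### 5.1. Toeplitz determinants

Let $\varphi$ be a smooth, real, even function on the circle, with Fourier coefficients $\hat\varphi(l)$. Let $D_m$ be the $m\times m$ Toeplitz determinant of $e^\varphi$, and put
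$$F_m(\varphi)=\log D_m-m\hat\varphi(0),\qquad\mathcal H(\varphi)=\sum_{l\ge1}l\,\hat\varphi(l)^2.$$
We use the following classical facts [15, Chapters 1, 2 and 6].

- The sequence $F_m(\varphi)$ is nondecreasing and tends to $\mathcal H(\varphi)$ (the strong Szegő theorem).
- If $e^{-\varphi}$ is a trigonometric polynomial of degree at most $m$, then $F_m(\varphi)=\mathcal H(\varphi)$ (the Bernstein–Szegő case).
- The functional $F_m$ is convex. This follows from Heine's integral formula and Hölder's inequality.

**Lemma 5.1.** *If $e^{-\tilde\varphi}$ is an even trigonometric polynomial of degree at most $m$, then*
$$\mathcal H(\varphi)-\mathcal H(\varphi-\tilde\varphi)\le F_m(\varphi)\le\mathcal H(\varphi).$$

*Proof.* On the line through $\tilde\varphi$ and $\varphi$, the smooth function $\mathcal H-F_m$ is nonnegative and vanishes at $\tilde\varphi$. So $F_m$ and $\mathcal H$ have the same tangent there. By convexity, $F_m$ lies above this tangent. Since $\mathcal H$ is quadratic, the value of the tangent at $\varphi$ is $\mathcal H(\varphi)-\mathcal H(\varphi-\tilde\varphi)$. ∎

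**Lemma 5.2.** *We have $\sup_{t\ge0}\mathcal H(\varphi_t)\le(\pi^{-2}+o(1))\Lambda^2$. The functions $\psi_\tau=(1-2\tau\lambda)_+$ satisfy $\mathcal H(\psi_\tau)\to\pi^{-2}$ as $\tau\to\infty$.*

*Proof.* Put $\mathcal K(y,y')=\log|(y+y')/(y-y')|$. For an even Lipschitz function $\psi$, integrate by parts in $\hat\psi(l)$ and sum the series $\sum_l l^{-1}\sin l\omega\,\sin l\omega'$. This gives
$$\mathcal H(\psi)=\frac1{2\pi^2}\int_0^\pi\!\!\int_0^\pi\psi'(\omega)\psi'(\omega')\,\mathcal K\Big(\tan\frac\omega2,\tan\frac{\omega'}2\Big)\,d\omega\,d\omega'.$$
The kernel depends only on the ratio of its arguments, and decreases as that ratio moves away from one. Replacing the tangents by sines therefore increases it.

The function $\varphi_t$ is monotone on $[0,\pi]$. For $t>0$, substitute $z=(2t\lambda(\omega)/\Lambda)^{1/2}$, which is proportional to $\sin(\omega/2)$. We obtain
$$\mathcal H(\varphi_t)\le\frac{\Lambda^2}{2\pi^2}\int_0^\infty\!\!\int_0^\infty\frac{4zz'\,\mathcal K(z,z')\,dz\,dz'}{(1+V^{z^2-1})(1+V^{z'^2-1})}.$$
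The integral does not depend on $t$. By dominated convergence it tends to
$$\int_0^1\!\!\int_0^14zz'\,\mathcal K(z,z')\,dz\,dz'=2\int_0^1s\log\frac{1+s}{1-s}\,ds=2.$$

For $\psi_\tau$ with $\tau\ge1/8$, substitute $z=(2\tau\lambda(\omega))^{1/2}\in[0,1]$. The kernel is bounded by $\mathcal K(z,z')$ and converges to it as $\tau\to\infty$. The same integral gives the second claim. ∎

### 5.2. Arbitrary balanced cuts

**Lemma 5.3.** *Suppose that $N/\Lambda\to\infty$, and let $\delta>0$. There are constants $\tau,C_\delta>0$ with the following property. For $t=\tau\Lambda+O(1)$ and every balanced $S$, there are $A\subset S$ and $B\subset S^c$ with*
$$|A|\le C_\delta\Lambda,\qquad\mathcal I(A,B;t)\ge\Big(\frac1{2\pi^2}-\delta\Big)\Lambda^2.$$

*Proof.* *Intervals.* Choose $\tau$ with $\mathcal H(\psi_\tau)>\pi^{-2}-\delta/2$. The derivative of $\varphi_t/\Lambda$ converges to $\psi_\tau'$ boundedly and almost everywhere. So $\varphi_t/\Lambda\to\psi_\tau$ in the seminorm $\mathcal H^{1/2}$.

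Choose a positive even trigonometric polynomial $w$ with $\mathcal H(\psi_\tau+\log w)<\delta/2$. To obtain one, approximate $\psi_\tau$ in $H^1$ by a smooth even function $\psi$, and take a Fejér mean of $e^{-\psi}$. Lemma 5.1 with $\tilde\varphi=-\lfloor\Lambda\rfloor\log w$ gives
$$F_m(\varphi_t)\ge\mathcal H(\varphi_t)-\tfrac\delta2\Lambda^2\qquad\text{for }m\ge m_0:=\lceil\Lambda(1+\deg w)\rceil. \tag{5.1}$$

*Rearrangement.* Let $\Pi$ be the transition matrix, at time $2t$, of the random walk on $\mathbb Z$ that jumps to each neighbour at rate one. Then $\Sigma^{\mathbb Z}=I+V\Pi$ is the Toeplitz matrix of $e^{\varphi_t}$. For finite $A\subset\mathbb Z$,
$$\det\Sigma_A^{\mathbb Z}=\sum_{A'\subset A}V^{|A'|}\det\Pi_{A'}.$$
By the Karlin–McGregor theorem [16], $\det\Pi_{A'}$ is the probability that independent walks started on $A'$ do not meet up to time $2t$, and are then all back at their starting points.

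This probability is nondecreasing in each gap between consecutive starting points. Compressing $A$ to an interval increases no gap of any subset. Hence
$$\det\Sigma_A^{\mathbb Z}\ge D_{|A|}. \tag{5.2}$$

*A balanced window.* Choose $C_1=C_1(\tau)$ so that the walk makes at least $C_1\Lambda$ jumps by time $2t$ with probability at most $V^{-3}$. Consider the intervals $J\subset[N]$ of length $4m_0$ at distance at least $C_1\Lambda$ from both ends. Since $e^{-2tL}$ is the transition matrix of the walk killed outside $[N]$, they satisfy
$$\|\Sigma_J-\Sigma_J^{\mathbb Z}\|\le V^{-2}.$$

Disjoint intervals of this kind cover all but $o(N)$ sites. As $S$ is balanced, one of them contains at least $m_0$ points of $S$, and one contains at most $3m_0$. Sliding an interval by one site changes this count by at most one. So some $J$ has $m_0\le|J\cap S|\le3m_0$.

Take $A=J\cap S$ and $B=J\setminus S$. By (5.1) and (5.2),
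$$2\mathcal I(A,B;t)\ge F_{|A|}(\varphi_t)+F_{|B|}(\varphi_t)-F_{|J|}(\varphi_t)-o(1)\ge\mathcal H(\varphi_t)-\delta\Lambda^2-o(1).$$
The claim follows from $\mathcal H(\varphi_t)/\Lambda^2\to\mathcal H(\psi_\tau)$. ∎

### 5.3. The peak rank

**Lemma 5.4.** *For all $t\ge0$ and $1\le d<N$,*
$$\mathcal I_d(t)\le\tfrac12\mathcal H(\varphi_t)+C\Lambda\log(N\Lambda).$$

*Proof.* For $t>t_\infty$ we have $\mathcal I_d=o(1)$, so assume $t\le t_\infty$. Let $L_+$ be the analogue of $L$ on $\{1,2,\dots\}$. Let $\Sigma^+$ be the restriction of $I+Ve^{-2tL_+}$ to $[N]$.

*Comparison with the half-line.* Extend $a\in\mathbb R^N$ by zero and put $y=e^{-tL_+}a$. By the method of images, $e^{-tL}a$ is obtained by extending $y$ oddly and periodizing with period $2(N+1)$. Each entry of $y$ contributes to at most one entry of $e^{-tL}a$, so $|e^{-tL}a|\le\|y\|_1$.

For $\ell=\lceil CN^2\Lambda\rceil$, a Poisson tail bound on the number of jumps gives $\sum_{i>\ell}|y_i|\le V^{-2}\|a\|_1$. Hence
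$$|e^{-tL}a|\le\sqrt\ell\,|y|+V^{-2}\sqrt N|a|,$$
which implies $\Sigma\preceq2\ell\,\Sigma^+$.

Deleting the entries $(N,N+1)$ and $(N+1,N)$ of $L_+$ is a perturbation of rank two that splits off the block $L$. It changes a polynomial of degree $n$ in $L_+$, and its inverse, by rank at most $2n$. By (3.4), $\Sigma-\Sigma^+$ is therefore within $2V^{-2}$ of a symmetric matrix of rank at most $2n$, where $n=\lceil5\Lambda\rceil$.

Thus all eigenvalues of $(\Sigma_{[d]}^+)^{-1}\Sigma_{[d]}$ are at most $2\ell$, and all but $2n$ of them are at most $1+2V^{-2}$. It follows that
$$\log\det\Sigma_{[d]}\le\log\det\Sigma_{[d]}^++C\Lambda\log(N\Lambda). \tag{5.3}$$

*The half-line determinant.* Let $\Phi_j$ be the monic orthogonal polynomials for the measure $e^{\varphi_t}d\omega/2\pi$, with squared norms $h_j$. Write $\Phi_j^*(z)=z^j\Phi_j(1/z)$. The Szegő recurrence [15] has real coefficients $\alpha_j$, and
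$$\Phi_{j+1}=z\Phi_j-\alpha_j\Phi_j^*,\qquad h_{j+1}=(1-\alpha_j^2)h_j,\qquad D_m=h_0\cdots h_{m-1}.$$
The matrix $\Sigma_{[d]}^+$ is the Gram matrix of $(z^j-z^{-j})/\sqrt2$, $1\le j\le d$. Gram–Schmidt orthogonalization produces the functions $z^{-j}(z\Phi_{2j-1}-\Phi_{2j-1}^*)/\sqrt2$, with squared norms $h_{2j-1}(1-\alpha_{2j-1})$. The recurrence also gives
$$\Phi_{2d}(1)=\prod_{j<2d}(1-\alpha_j),\qquad\Phi_{2d}(-1)=\prod_{j<2d}\big(1+(-1)^j\alpha_j\big).$$
Together these yield the known identity (compare [17])
$$(\det\Sigma_{[d]}^+)^2=D_{2d}\,\Phi_{2d}(1)\,\Phi_{2d}(-1).$$

The weight lies between $1$ and $1+V$. By the Cauchy–Schwarz inequality,
$$\Phi_{2d}(\pm1)^2\le(2d+1)h_{2d}\le(2d+1)(1+V).$$
With (5.3), this gives
$$\log\det\Sigma_{[d]}\le d\hat\varphi_t(0)+\tfrac12\mathcal H(\varphi_t)+C\Lambda\log(N\Lambda).$$
By reflection, the complementary block satisfies the same bound with $N-d$ in place of $d$.

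Finally, $\varphi_t$ is monotone on $[0,\pi]$ with values in $[0,\Lambda+1]$. Hence
$$\log\det\Sigma=\sum_{j=1}^N\varphi_t\Big(\frac{j\pi}{N+1}\Big)=N\hat\varphi_t(0)+O(\Lambda).$$
Substitution in (1.4) completes the proof. ∎

**Theorem 5.5.** *Suppose that $N/\Lambda\to\infty$ and $N\le V^{1/5}$.*

1. *For every $\delta>0$ there is $\tau>0$ such that, for either equation and $k=\lceil\sigma\tau\Lambda\rceil$,*
$$r_S(p_k)\ge\exp\Big[\Big(\frac1{2\pi^2}-\delta\Big)\Lambda^2\Big]\qquad\text{for all balanced }S.$$
2. *If also $N=V^{o(1)}$, then for the CME*
$$\sup_{k\ge0}R(p_k)=\exp\Big[\Big(\frac1{2\pi^2}+o(1)\Big)\Lambda^2\Big].$$

*Proof.* For 1, apply Theorem 2.4 to the sets given by Lemma 5.3 with $\delta/2$ in place of $\delta$. The loss is $O(\Lambda^{3/2})$.

For 2, the lower bound follows from 1. For the upper bound, combine Theorem 3.3 for $J=[0,\infty)$ with Lemmas 5.2 and 5.4. The error is $O(\Lambda\log(N\Lambda))=o(\Lambda^2)$. ∎

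## 6. Algorithm

### 6.1. Inexact iteration

The algorithm in Section 6.2 of [1] permits a residual at each step, which accounts for rounding and inexact linear solves. After rescaling the iterates, its $\ell^1$ version is
$$(\sigma-\mathcal A)q_k=\sigma q_{k-1}+\mathbf r_k,\qquad\|\mathbf r_k\|_1\le\varepsilon_0\|q_k\|_1,\qquad q_0=p_0. \tag{6.1}$$

**Proposition 6.1.** *If $\varepsilon_0=o(1/\Lambda)$, then the lower bounds on $r_S(p_k)$ in Theorems 4.1 and 5.5 hold for $\operatorname{rank}_Sq_k$, however the residuals in (6.1) are chosen.*

*Proof.* The operator $\sigma(\sigma-\mathcal A)^{-1}$ is an $\ell^1$ contraction. The errors $e_k=\|q_k-p_k\|_1$ therefore satisfy
$$e_k\le e_{k-1}+(\varepsilon_0/\sigma)(1+e_k).$$
Hence $1+e_k\le(1-\varepsilon_0/\sigma)^{-k}$, and $e_k=o(1)$ for $k=O(\Lambda)$. For these $k$, Lemma 2.2 gives $\|p_k\|_1=1-o(1)$. So $q_k$ is admissible in the definition of $r_S(p_k)$. ∎

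**Remark 6.2.** Tensor-product interpolation does not increase $\operatorname{rank}_S$. The CFPE lower bounds thus apply to any tensor, on any product grid, whose interpolant approximates $p_k$ to relative $L^1$ error $\varepsilon$. They also bound from below the number of terms in any such approximation by separable Gaussians.

### 6.2. Choice of the initial guess

**Proposition 6.3.** *For the CME, replace $p_0$ by a product Poisson law with means in $[V/2,3V/2]$. Then every iterate is within $\varepsilon$ in $\ell^1$ of a sum of at most $1+N\sqrt V/(2\varepsilon)$ rank-one tensors.*

*Proof.* By [10], $P(t)=K(e^{-tL}y_0)$ for some $y_0$ with $|y_0|\le\sqrt{NV}/2$. In the eigenbasis of $L$, each coordinate of the curve $e^{-tL}y_0$ is monotone. The length of the curve is therefore at most $\sqrt N|y_0|\le N\sqrt V/2$. Divide it into arcs of length at most $\varepsilon$, and replace each arc in (1.3) by its midpoint. By Lemma 3.1, the error is at most $\varepsilon$. ∎

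## 7. Illustrations

For even $N$, the exponent $\Theta_N$ has a short formula. Put
$$S_l=\sum_{j\le l}\lambda_j=2l+1-\frac{\sin\big((2l+1)\pi/(2N+2)\big)}{\sin\big(\pi/(2N+2)\big)},$$
and let $l$ be the least index with $S_l\ge2S_{N/2}$. The slope of $\theta_{N/2}$ is nonnegative before $\tau=1/(2\lambda_l)$ and nonpositive after it. Hence
$$\Theta_N=\frac12\Big(N-l+\frac{S_l-2S_{N/2}}{\lambda_l}\Big).$$

**Two species.** Here $\lambda_1=1$ and $\lambda_2=3$, so $\Theta_2=1/3$.

**Fifty species.** Here $l=33$, $S_{25}\approx18.527$, $S_{33}\approx38.391$ and $\lambda_{33}\approx2.8915$. This gives $\Theta_{50}\approx8.73$. For comparison, an arbitrary tensor with $\sqrt V$ nodes in each of fifty directions has TT ranks at most $V^{12.5}$. The shift $\sigma=40$ used in [1] satisfies the hypothesis of Theorem 4.2.

**Many species.** Riemann sums give $l/N\to\omega_0/\pi$, where $\omega_0-\sin\omega_0=\pi-2$. Therefore
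$$\frac{\Theta_N}N\to\frac{\pi-\omega_0}{2\pi}\approx0.176.$$
The limit is the same for odd $N$, because $\theta_{\lfloor N/2\rfloor}(\tau)/N$ converges uniformly in $\tau$.

These are large-volume exponents. They do not predict the ranks observed at $V=500$ in [1], where the initial guess is not specified.

## 8. Discussion

The chain (1.1) is linear, reversible and nearest-neighbour, and its CME has a stationary solution of rank one. Even so, accurate inverse iteration from the uniform guess requires ranks that are superpolynomial in the volume when $\log V\ll N\le V^{1/5}$. No rank estimate polynomial in $N$, $V$ and $1/\varepsilon$ can therefore cover all iterates from all rank-one guesses, and reordering the species does not help.

The growth arises because the guess has width $V$, whereas the intrinsic noise has width $\sqrt V$. Once the fast modes have decayed, each side of a cut can determine the surviving slow modes to high relative precision. A product Poisson guess removes this effect.

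Our upper bounds are proved only for the CME in $\ell^1$, and the Frobenius lower bound only for fixed $N$. When $N$ grows but $N=O(\log V)$, Theorems 2.4 and 3.3 still apply, but we have not evaluated the determinants. Finally, the lower bounds concern methods that follow the iterates (1.3) accurately. They do not exclude reaching the stationary state by coarse early truncation, as in the thresholding schemes developed for elliptic problems [18].
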